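# The Price of a Vanishing Communication Rate in Quickest Change Detection with Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax quickest change detection is considered for memoryless sensors whose censoring strategies are fed back by a fusion center. Ren, Johansson, Shi and Shi showed that any fixed pre-change communication rate $\epsilon>0$ preserves the first-order delay of the cumulative sum (CuSum) algorithm as the average run length to false alarm $\zeta$ grows. Here the additive cost of the constraint is determined, with its leading constant, as $\epsilon\to0$ and $\zeta\to\infty$ at arbitrary relative speeds. Let $\beta$ be the receiver operating characteristic of one observation. If the likelihood ratio is unbounded, the optimal Lorden delay exceeds the CuSum delay by $(1+o(1))/(\beta(\epsilon)+1/\zeta)$. If it is bounded, the excess is $(1+o(1))\kappa(\epsilon\zeta)/\epsilon$, where $\kappa$ is the value of a binary testing problem. Consequently, the first-order CuSum delay is attainable if and only if $\beta(\epsilon)\ln\zeta\to\infty$, under both Lorden's and Pollak's criteria. The lower bounds cover all adaptive censoring policies, with the rate averaged over the run, and a three-stage algorithm attains them. Only finite Kullback–Leibler divergences are assumed.

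## I. Introduction

*Background and Motivations:* A change detector should react quickly when the distribution of its data changes, and should rarely raise an alarm otherwise. When every observation is available, Page's CuSum algorithm [2] minimizes Lorden's delay [3] for a given average run length to false alarm (ARLFA) $\zeta$ [4], [5]. The minimum $d_C(\zeta)$ is asymptotic to $\ln\zeta/I$, where $I$ is the Kullback–Leibler divergence of the post-change law from the pre-change law.

A battery-powered sensor can save energy by censoring, that is, by transmitting only informative observations [7]. Ren, Johansson, Shi and Shi [1] let the fusion center adapt the censoring strategy through feedback. Their main theorem says that their CuSum-AC algorithm has delay $(1+o(1))\ln\zeta/I$ for every fixed communication rate $\epsilon>0$. This expression does not involve $\epsilon$. It leaves open how much delay a small budget costs, how small the budget can be, and which censoring strategies use it best. These are the questions studied here.

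*Related Literature and Contributions:* With a fixed censoring strategy, the first-order delay is governed by the post-censoring divergence [8]. Adaptive schemes recover the full divergence under a fixed budget [1], [9]–[12]. For on-off sampling, the analysis of Banerjee and Veeravalli [9] already bounds the loss by a constant that depends on the budget. Sensors that accumulate statistics locally can communicate rarely [13], but they lie outside the memoryless model of [1].

Vanishing budgets have been studied for on-off sampling, where the decision to observe cannot depend on the observation. Ebrahimzadeh and Tchamkerten [14] and Chandar and Tchamkerten [15] found critical sampling rates for transient changes and for asynchronous communication. The closest result we know is by Cao [16]. In a label-acquisition model with a finite-window false alarm constraint, it gives (in our notation) the lower bound
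$$\frac{\ln\zeta}{I}+\frac1\epsilon-O\Big(\ln\frac1\epsilon+\ln\ln\zeta\Big),\qquad \zeta\ge\epsilon^{-5}.$$
The accompanying upper bound has a larger coefficient of $1/\epsilon$, and the optimal coefficient is left open. That model differs from ours. Indeed, censoring can make the loss much smaller than $1/\epsilon$.

Let $d_L^*(\zeta,\epsilon)$ be the optimal Lorden delay. Our main result is that, as $\epsilon\to0$ and $\zeta\to\infty$ in any manner,
$$
d_L^*(\zeta,\epsilon)-d_C(\zeta)\sim
\begin{cases}
\dfrac1{\beta(\epsilon)+1/\zeta},&\text{unbounded likelihood ratio},\\[2ex]
\dfrac{\kappa(\epsilon\zeta)}{\epsilon},&\text{bounded likelihood ratio}.
\end{cases}
$$
The comparison is with the exact CuSum delay, so the formula is informative however slowly $\epsilon$ decreases. It replaces the fixed-rate hypothesis of [1] by a necessary and sufficient condition. We also treat Pollak's criterion [6], and show that for a Gaussian mean shift the two-level CuSum-AC algorithm with a fixed switching threshold pays at least twice the optimal excess.

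Our algorithm satisfies the rate constraint of [1]. The lower bounds use the rate averaged over the run, because the constraint of [1] alone can be evaded at no cost (Remark 1).

Several ingredients are borrowed. The first stage of the algorithm is a Shewhart test, which is optimal for immediate detection [17], [18]. Escalation through successive confirmations is the idea of [15], and repeated sequential tests underlie [1]–[3] and [9]. In the converse, weighting change times by resets of a likelihood ratio statistic goes back to [4], [5], and uniform weighting appears in [19]. The split of the delay into waiting and evidence gathering appears in [16]. The main new tool is Lemma 2, which lets these two costs be added with no error that grows with $\zeta$.

*Organization:* Sections II–IV give the model, the algorithm and the results for one sensor. Section V treats networks, Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

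*Notation:* $x^+=\max\{x,0\}$, and $\mathbf 1_B$ is the indicator of $B$. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ eventually lies between two positive constants.

## II. Problem Setup

The observations $X_1,X_2,\ldots$ are independent. They have density $f_0$ before an unknown deterministic time $\nu$ and density $f_1$ from $\nu$ on. The corresponding law and expectation are $\mathbb P_\nu$ and $\mathbb E_\nu$, with $\nu=\infty$ meaning no change.

Before slot $k$, the decision maker selects a censoring strategy $\psi_k:\mathbb R\to\{0,1\}$. The sensor sends $X_k$ if and only if $\gamma_k=\psi_k(X_k)=1$. The decision maker may randomize, using i.i.d. uniform variables $U_0,U_1,\ldots$ independent of the observations. Its information at time $k$ is
$$\mathcal I_k=\sigma(U_0,\ldots,U_k;\ \gamma_j,\gamma_jX_j,\ j\le k).$$
A *policy* consists of strategies $\psi_k$, chosen measurably from $\mathcal I_{k-1}$, and an $(\mathcal I_k)$-stopping time $T\ge1$. We set $\gamma_k=0$ for $k>T$. The policies of [1] are those that ignore the $U_k$.

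The ARLFA is $g=\mathbb E_\infty T$. Lorden's and Pollak's delays are
$$d_L=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal I_{\nu-1}],\qquad d_P=\sup_{\nu\ge1}\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$
Expectations conditioned on null events are taken to be zero. Clearly $d_P\le d_L$. We consider only policies with $g<\infty$. Lemma 2 below, applied to $T\wedge n$, shows that all others have infinite delay.

We use three communication rates:
$$
r=\limsup_{n\to\infty}\frac1n\mathbb E_\infty\Big[\sum_{k=1}^n\gamma_k\,\Big|\,T\ge n\Big],\qquad
\bar r=\frac1g\,\mathbb E_\infty\sum_{k=1}^T\gamma_k,\qquad
\hat r=\sup_{k\le n}\mathbb E_\infty[\gamma_k\mid T\ge n].
$$
The first is the rate of [1]. The second is the long-run number of transmissions per slot when the system is restarted after each false alarm. The third dominates both. Indeed, $r\le\hat r$ is immediate, and $\bar r\le\hat r$ follows by summing $\mathbb E_\infty[\gamma_k;T\ge k]\le\hat r\,\mathbb P_\infty(T\ge k)$.

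**Problem 1.** Given $\zeta\ge1$ and $0<\epsilon\le1$,
$$\text{minimize } d_L\quad\text{subject to}\quad g\ge\zeta,\quad r\le\epsilon,\quad\bar r\le\epsilon.$$

The infimum is denoted by $d_L^*(\zeta,\epsilon)$, and by $d_P^*(\zeta,\epsilon)$ when $d_P$ replaces $d_L$. The unconstrained value $d_C(\zeta)=d_L^*(\zeta,1)$ is the optimal CuSum delay. All our upper bounds hold under $\hat r\le\epsilon$, and all our lower bounds need only $\bar r\le\epsilon$.

**Remark 1.** If the constraint on $\bar r$ is dropped, the infimum equals $d_C(\zeta)$ for every $\epsilon$. To see this, take any policy with $g\ge\zeta$ and any $\delta>0$. Silence the sensor after time $T\wedge n_0$. From that time on, stop in each slot with probability $1/(1+\delta)$. The delay increases by at most $\delta$, and the new ARLFA $\mathbb E_\infty(T\wedge n_0)+\delta$ is at least $\zeta$ for large $n_0$. At most $n_0$ transmissions occur, so $r=0$, although the sensor may transmit in nearly every slot of a typical run. The constraint on $\bar r$ excludes this.

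As in [1], the following holds throughout.

**Assumption 1.** The divergences $I=\int f_1\ln(f_1/f_0)$ and $\int f_0\ln(f_0/f_1)$ are positive and finite.

In particular, the two laws are equivalent. Put
$$L_k=\frac{f_1(X_k)}{f_0(X_k)},\qquad S_n=\sum_{k=1}^n\ln L_k,\qquad\bar L=\operatorname{ess\,sup}L_1\in(1,\infty],\qquad\rho=\mathbb E_\infty L_1^{1/2}<1.$$

## III. Three-Stage Algorithm

The receiver operating characteristic of one observation is
$$\beta(u)=\max\{\mathbb P_1(X_1\in\mathcal R):\ \mathbb P_\infty(X_1\in\mathcal R)=u\},\qquad0\le u\le1.$$
The law of $X_1$ has no atoms, so by the Neyman–Pearson lemma the maximum is attained by a region of largest likelihood ratios. Let $\psi^\circ(u)$ be the strategy that transmits exactly on this region. We use three immediate properties, stated in a form that also holds for networks.

- **(P1)** $\beta$ is concave and nondecreasing, $\beta(0)=\beta(0+)=0$, $\beta(u)\ge u$, and $\beta(u)/u\uparrow\bar L$ as $u\downarrow0$.
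- **(P2)** A strategy with $\mathbb E_\infty\gamma_k=u$ is silent with probability at least $1-u$ before the change and at least $1-\beta(u)$ after it.
- **(P3)** The strategy $\psi^\circ(u)$ has $\mathbb E_\infty\gamma_k=u$, and after the change it is silent with probability at most $e^{-\beta(u)}$.

A *test* consists of adaptively chosen, possibly randomized, censoring strategies for a fixed number $m\ge0$ of slots, and an acceptance event $B\in\mathcal I_m$ of positive probability. Its power, size and cost are
$$p=\mathbb P_1(B),\qquad\alpha=\mathbb P_\infty(B),\qquad c=\mathbb E_\infty\sum_{k=1}^m\gamma_k.$$

The algorithm is specified by a trigger, a test, and numbers $q\in(0,1)$, $a\ge0$, $b>0$ and $\pi\in[0,1)$. It repeats the following *cycle* on fresh observations.

1. **Screening (one slot).** A *data trigger* uses $\psi^\circ(q)$ and fires if a transmission occurs. A *coin trigger* keeps the sensor silent and fires with probability $q$. If the trigger does not fire, the cycle ends.
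2. **Confirmation ($m$ slots).** The test is run. If it rejects, the cycle ends.
3. **Verification.** All observations are sent, and their log-likelihood ratios are summed from zero. The alarm is raised when the sum is at least $a$, hence immediately if $a=0$. The cycle ends when the sum is at most $-b$.

In addition, an independent coin raises the alarm with probability $\pi$ in every slot. We write $q_1$ for the post-change firing probability of the trigger. We put $\iota=1$ for a data trigger and $\iota=0$ for a coin trigger.

**Remark 2.** The confirmation stage is what yields the optimal constant. Without it, each screening transmission is followed by further transmissions, which use up a fixed share of the budget. When $\bar L=\infty$, there are tests with power near one and with size and cost near zero, so almost the whole budget can go to screening. The algorithm then needs only three strategies: two likelihood ratio thresholds and full transmission.

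## IV. Performance Analysis

### A. Supporting Definitions

Let $G(y)=\mathbb E_1\inf\{n\ge0:S_n\ge y\}$ and $G_\zeta=G(\ln\zeta)$. Under $\mathbb P_1$, the walk $S_n$ has finite positive drift $I$. Hence $G$ is finite and $G(y)\sim y/I$ as $y\to\infty$ [20, Ch. 3]. The function $G$ is nondecreasing and vanishes for $y\le0$. The strong Markov property gives
$$G(y+y')\le G(y)+G(y'),\qquad G(y)\le C_1(1+y^+),\qquad C_1:=G(1).\tag{1}$$

Let $\eta_b=\inf\{n:S_n\le-b\}$ and $h_b=\mathbb E_\infty\eta_b$. Markov's inequality for $e^{S_j/2}$ and the maximal inequality for the martingales $e^{\pm S_n}$ give
$$\mathbb P_\infty(\eta_b>j)\le e^{b/2}\rho^j,\qquad\mathbb P_1(\eta_b<\infty)\le e^{-b},\qquad\mathbb P_\infty(\sup_nS_n\ge a)\le e^{-a}.\tag{2}$$

For a policy, let
$$\Lambda_k=\mathbb E_\infty[L_k\mid\mathcal I_k],\qquad u_k=\mathbb E_\infty[\gamma_k\mid\mathcal I_{k-1}].$$
Thus $\Lambda_k$ is the likelihood ratio of what is received in slot $k$, silence included. The quantity $\mathbb E_\infty[(\Lambda_k-1)^+\mid\mathcal I_{k-1}]$ is the total variation distance between the two conditional laws of this message. Both laws give mass at least $1-\beta(u_k)$ to silence, so
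$$\mathbb E_\infty[(\Lambda_k-1)^+\mid\mathcal I_{k-1}]=\mathbb E_\infty[(1-\Lambda_k)^+\mid\mathcal I_{k-1}]\le\beta(u_k).\tag{3}$$
Since $\{T\ge k\}\in\mathcal I_{k-1}$, Jensen's inequality yields
$$v:=\frac1g\mathbb E_\infty\sum_{k=1}^T(\Lambda_k-1)^+\le\frac1g\mathbb E_\infty\sum_{k=1}^T\beta(u_k)\le\beta(\bar r).\tag{4}$$
The conditional delay and its shortfall from $G_\zeta$ are
$$D_n=\mathbb E_{n+1}[(T-n)^+\mid\mathcal I_n],\qquad V_n=(G_\zeta-D_n)^+.$$

Finally, for $x>0$ define
$$\kappa(x)=\inf_{\text{tests}}\frac{\max\{c,x\alpha\}}p,\qquad\kappa(\infty)=\lim_{x\to\infty}\kappa(x).\tag{5}$$
Since $\kappa(x)$ is nondecreasing and $\kappa(x)/x$ is nonincreasing, $\kappa$ is continuous. When $\bar L<\infty$,
$$\frac x{1+\bar Lx}\le\kappa(x)\le\min\Big\{x,\frac{h_1}{1-e^{-1}}\Big\}.\tag{6}$$
The first upper bound comes from the silent test that always accepts. For the second, transmit until $\eta_1\wedge m$, accept if $\eta_1>m$, and let $m\to\infty$. The lower bound holds because (3) and (P1) give
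$$p-\alpha\le\mathbb E_\infty\Big(1-\prod_{k\le m}\Lambda_k\Big)^+\le\sum_{k\le m}\mathbb E_\infty(1-\Lambda_k)^+\le\bar Lc.$$

### B. Optimal Excess Delay

We begin with three lemmas. The first describes the algorithm.

**Lemma 1.** *Let $\lambda=\pi+(1-\pi)q_1p(1-e^{-b})$. The three-stage algorithm satisfies*
$$g\ge\frac1{\pi+q\alpha e^{-a}},\qquad d_L\le G(a+b)+m+\frac{1+mq_1}\lambda,\qquad\hat r\le qK(q).$$
*Here $K$ depends only on $f_0,f_1$, the test, $\iota$, $b$ and $\mathbf 1_{\{a>0\}}$. It is nondecreasing, it is finite for $q<1-\rho$, and $K(0+)=\iota+c+\alpha h_b\mathbf 1_{\{a>0\}}$.*

The second says that, before the change, no policy spends much time in states from which its delay is far below $G_\zeta$.

**Lemma 2.** *There are a constant $C_2$ and a function $\omega$ with $\omega(t)\to0$ as $t\to\infty$, depending only on $f_0,f_1$, such that every policy with $g\ge\zeta$ satisfies $d_P\ge G_\zeta-C_2$ and*
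$$\mathbb E_\infty\sum_{n=1}^T\Lambda_n(V_n-t)^+\le\omega(t)\,g,\qquad t\ge0.\tag{7}$$

The third is a non-asymptotic converse.

**Lemma 3.** *Let $g\ge\zeta$, $\bar r\le\epsilon$ and $t\ge0$. If $\omega(t)<1$, then*
$$d_L-G_\zeta\ge\frac{1-\omega(t)}{v+1/\zeta}-t\ge\frac{1-\omega(t)}{\beta(\epsilon)+1/\zeta}-t.\tag{8}$$
*If $A>1$, $A\omega(t)<1$ and $0<x\le\epsilon\zeta$, then*
$$d_L-G_\zeta\ge\frac{(1-A\omega(t))(\kappa(x)-x/A)}\epsilon-t.\tag{9}$$

The first theorem holds for all values of the two constraints.

**Theorem 1.** *There is a constant $C$, depending only on $f_0,f_1$, with the following property. For every $\zeta\ge1$ and $0<\epsilon\le1$, a nonrandomized three-stage algorithm has $g\ge\zeta$, $\hat r\le\epsilon$ and*
$$d_L\le d_C(\zeta)+\frac C{\beta(\epsilon)}.$$
*Moreover, $|d_C(\zeta)-G_\zeta|\le C$.*

The main theorem identifies the excess delay with its constant.

**Theorem 2.** *Let $\epsilon\to0$ and $\zeta\to\infty$, with no relation imposed between them.*

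*(i) If $\bar L=\infty$, then*
$$d_L^*(\zeta,\epsilon)=d_C(\zeta)+\frac{1+o(1)}{\beta(\epsilon)+1/\zeta}.$$

*(ii) If $\bar L<\infty$, then*
$$d_L^*(\zeta,\epsilon)=d_C(\zeta)+(1+o(1))\frac{\kappa(\epsilon\zeta)}\epsilon.$$

*Both expansions are attained by three-stage algorithms with $\hat r\le\epsilon$. In (i), no randomization is needed if $\zeta\beta(\epsilon)\to\infty$.*

The loss persists under Pollak's less pessimistic criterion.

**Theorem 3.** *As $\epsilon\to0$ and $\zeta\to\infty$,*
$$d_P^*(\zeta,\epsilon)-d_C(\zeta)\asymp\frac1{\beta(\epsilon)+1/\zeta}.$$
*If also $\bar L=\infty$ and $\zeta\beta(\epsilon)\to\infty$, then $d_P^*(\zeta,\epsilon)-d_C(\zeta)\sim1/\beta(\epsilon)$.*

**Corollary 1.** *Let $\epsilon=\epsilon_\zeta\in(0,1]$ and $\zeta\to\infty$. Under either criterion, the optimal delay is $(1+o(1))\ln\zeta/I$ if and only if $\beta(\epsilon_\zeta)\ln\zeta\to\infty$.*

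For comparison, recall the two-level CuSum-AC algorithm of [1]. It runs a CuSum statistic $s_k\ge0$ with increments $\ln\Lambda_k$. It uses a fixed strategy of rate $\epsilon_1$ when $s_{k-1}<a_1$ and full transmission otherwise. The statistic is reset to $a_1$ at each upcrossing of $a_1$, and the alarm threshold exceeds $a_1$.

**Proposition 1.** *Let $\bar L=\infty$ and fix $a_1>0$. As $\epsilon\to0$ and $\zeta\to\infty$, every two-level CuSum-AC algorithm that is feasible for Problem 1 has*
$$d_L-d_C(\zeta)\ge\frac{1-o(1)}{\beta(\epsilon/2)+1/\zeta}.$$

**Remark 3.** An on-off policy uses only silence and full transmission, so it has $v\le\bar r$. By (8), its excess delay is at least $(1-o(1))/(\epsilon+1/\zeta)$. When $\bar L=\infty$ and $\zeta\beta(\epsilon)\to\infty$, censoring therefore reduces the excess by an unbounded factor relative to every on-off policy.

## V. Extension to Sensor Networks

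### A. Problem Formulation

There are now $M$ sensors, with $M$ fixed. Sensor $i$ has densities $f_{0,i},f_{1,i}$ that satisfy Assumption 1, with associated quantities $I_i$, $\beta_i$ and $\bar L_i$. The observations are independent across sensors, and all sensors change at time $\nu$. The fusion center selects one strategy per sensor in each slot.

Let $\gamma_k$ be the total number of transmissions in slot $k$. Define the delays and rates as in Section II.

**Problem 2.** Minimize $d_L$, or $d_P$, subject to $g\ge\zeta$, $r\le M\epsilon$ and $\bar r\le M\epsilon$.

### B. Three-Stage Algorithm for Multiple Sensors

Let $L_k$ be the product of the sensors' likelihood ratios, and put
$$I=\sum_iI_i,\qquad\bar L=\max_i\bar L_i,\qquad\beta(u)=\max\Big\{\sum_i\beta_i(u^{(i)}):\ u^{(i)}\in[0,1],\ \sum_iu^{(i)}=u\Big\}.\tag{10}$$
The strategy $\psi^\circ(u)$ gives each sensor its Neyman–Pearson region for a maximizing allocation. A data trigger fires when at least one sensor transmits. During verification all sensors transmit. The function $\kappa$ is defined by (5), with the infimum over tests for the network.

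**Theorem 4.** *With these definitions, Theorems 1–3 and Corollary 1 hold for Problem 2, with the total budget $M\epsilon$ in place of $\epsilon$. For identical sensors, $\beta(M\epsilon)=M\beta_1(\epsilon)$.*

## VI. Examples

These examples evaluate the asymptotic formulas and involve no simulation. In both, $\epsilon\to0$ and $\zeta\beta(\epsilon)\to\infty$.

*Example 1.* Let $M$ identical sensors observe a change from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$, with $\mu>0$. Then $\beta_1(\epsilon)=\Phi(\Phi^{-1}(\epsilon)+\mu)$, where $\Phi$ is the standard normal distribution function. Mills' ratio gives
$$d_L^*-d_C\sim d_P^*-d_C\sim\frac1{M\epsilon}\exp\Big(\frac{\mu^2}2-\mu\sqrt{2\ln(1/\epsilon)}\Big).$$
The critical rate is therefore of smaller order than $1/\ln\zeta$. If $\epsilon=y\exp(-\mu\sqrt{2\ln\ln\zeta})/\ln\zeta$ with $y>0$ fixed, then
$$d_L^*\sim\Big(\frac2{\mu^2}+\frac{e^{-\mu^2/2}}y\Big)\frac{\ln\zeta}M.$$
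Also $\beta_1(\epsilon/2)\sim\beta_1(\epsilon)/2$. For $M=1$, Proposition 1 thus shows that CuSum-AC pays asymptotically at least twice the optimal excess.

*Example 2.* Let one sensor observe exponential variables whose mean changes from $1$ to $\mu$. If $\mu>1$, then $\beta(\epsilon)=\epsilon^{1/\mu}$. The excess is asymptotic to $\epsilon^{-1/\mu}$, and the first-order CuSum delay is attainable exactly when $\epsilon(\ln\zeta)^\mu\to\infty$. If $\mu<1$, then $\bar L=1/\mu$. The Lorden excess is asymptotic to $\kappa(\infty)/\epsilon$, and the condition becomes $\epsilon\ln\zeta\to\infty$.

## VII. Conclusion and Future Work

For memoryless sensors with adaptive censoring, we determined the leading term of the Lorden delay lost to a small communication budget. The result covers every pair of densities with finite divergences and every joint scaling of $\epsilon$ and $\zeta$. It also gives the exact range of budgets for which the first-order conclusion of [1] holds.

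Three questions remain. We have no closed form for $\kappa$. Under Pollak's criterion, only the order of the excess is determined when $\bar L<\infty$ or $\zeta\beta(\epsilon)$ stays bounded. Finally, feedback is free here, as in [1], and charging for it may change the constants.

## Appendix A: Proof of Lemma 1

Let $T_0$ be the alarm time when the $\pi$-coin is ignored. Then $T=T_0\wedge\xi$, where $\xi$ is independent and geometric with parameter $\pi$, and $\xi=\infty$ if $\pi=0$.

*Step 1: ARLFA.* Under $\mathbb P_\infty$, the cycles of $T_0$ are i.i.d., have finite mean length, and raise an alarm with positive probability. Hence $g<\infty$. By (2), this probability is at most $q\alpha e^{-a}$. Each cycle takes at least one slot, so
$$\mathbb P_\infty(T>j)\ge(1-\pi)^j(1-q\alpha e^{-a})^j.$$
Summing over $j\ge0$ gives the bound on $g$.

*Step 2: Delay.* Work under $\mathbb P_\nu$, conditionally on $\mathcal I_{\nu-1}$, on $\{T\ge\nu\}$. A cycle that starts at or after $\nu$ produces an alarm with probability at least $\lambda$. Indeed, by (2) it passes all three stages with probability at least $q_1p(1-e^{-b})$, and the $\pi$-coin of its first slot is independent of this. The mean number of such cycles is thus at most $1/\lambda$. Each has one screening slot and, on average, at most $mq_1$ confirmation slots. A cycle already in progress has at most $m$ confirmation slots left.

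It remains to count verification slots. Whether a slot is used for verification is decided before its observation is drawn. The log-likelihood ratios in the verification slots from $\nu$ on, extended by independent copies after the alarm, therefore form a random walk $\tilde S_j$ with the law of $S_j$ under $\mathbb P_1$.

At time $\nu-1$ the verification sum exceeds $-b$, if we take it to be zero outside verification. Every restart increases the sum. After $j$ verification slots it is therefore at least $\tilde S_j-b$. So the alarm occurs no later than the first passage of $\tilde S_j$ to level $a+b$, and the mean number of verification slots is at most $G(a+b)$.

*Step 3: Rate.* Conditioning on the independent event $\{\xi\ge n\}$ has no effect, so we may take $\pi=0$. Work under $\mathbb P_\infty$. Let $\bar F_j=\mathbb P_\infty(T>j)$, which equals $1$ for $j\le0$. Let $R_j$ be the probability that a cycle starts in slot $j+1$. The renewal structure gives
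$$R_j\bar F_{n-1-j}\le\bar F_{n-1}\quad(0\le j<n),\qquad(1-q)\bar F_{i-1}\le\bar F_i\quad(i\in\mathbb Z).\tag{11}$$
For $i\ge1$, the second inequality follows by requiring that the first trigger not fire.

Let $\tau$ be the length of a generic cycle. Let $\tilde\gamma_i$ be its number of transmissions in its $i$th slot, with $\tilde\gamma_i=0$ for $i>\tau$, and let $N=\sum_i\tilde\gamma_i$. Given a cycle that starts in slot $j+1$, the conditional probability of $\{T\ge n\}$ is at most $\bar F_{n-1-j-\tau}$, whether or not that cycle raises the alarm. For $k\le n$, decompose according to the cycle containing slot $k$ and use (11):
$$
\begin{aligned}
\mathbb E_\infty[\gamma_k;T\ge n]&\le\sum_{j=0}^{k-1}R_j\,\mathbb E_\infty[\tilde\gamma_{k-j}\bar F_{n-1-j-\tau}]\\
&\le\sum_{j=0}^{k-1}R_j\bar F_{n-1-j}\,\mathbb E_\infty[\tilde\gamma_{k-j}(1-q)^{-\tau}]\\
&\le\bar F_{n-1}\,\mathbb E_\infty[N(1-q)^{-\tau}].
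\end{aligned}
$$
Thus $\hat r\le\mathbb E_\infty[N(1-q)^{-\tau}]$.

The trigger fires with probability at most $q$. Screening uses $\iota q$ transmissions on average, and none unless the trigger fires. Let $N'$ be the number of transmissions of the test, and let $\eta$ be an independent copy of $\eta_b$. Then $\hat r\le qK(q)$, where
$$K(q)=\mathbb E_\infty\big[(\iota+N'+\eta\mathbf 1_B\mathbf 1_{\{a>0\}})(1-q)^{-(1+m+\eta)}\big].$$
The stated properties of $K$ follow from (2) and dominated convergence. ∎

## Appendix B: Proof of Lemma 2

In this proof we use the filtration generated by all the $X_k$ and $U_k$, for which $T$ is also a stopping time.

*Step 1: A square-root statistic.* Let
$$H_k=\sum_{n=0}^{k-1}e^{(S_k-S_n)/2},\qquad\text{so that}\qquad H_0=0,\quad H_k=(1+H_{k-1})L_k^{1/2}.$$
For $k>n$, the event $\{T>k\}$ is contained in $\{T>n\}$, which is independent of $S_k-S_n$. Hence
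$$\mathbb E_\infty\sum_{k=0}^{T-1}H_k\le\sum_{n\ge0}\mathbb P_\infty(T>n)\sum_{j\ge1}\rho^j=\frac{\rho g}{1-\rho}.$$
The conditional mean of $H_k^2$ given the past is $(1+H_{k-1})^2$. For every $j$, it follows that
$$\mathbb E_\infty H_{T\wedge j}^2=\mathbb E_\infty\sum_{k=0}^{T\wedge j-1}(1+2H_k)\le\frac{1+\rho}{1-\rho}\,g.$$
Fatou's lemma and the Cauchy–Schwarz inequality give
$$\mathbb E_\infty H_T\le\sqrt{g(1+\rho)/(1-\rho)}.\tag{12}$$

*Step 2: An exponential moment.* Fix $n$ and work under $\mathbb P_{n+1}$ on $\{T>n,\ D_n<\infty\}$. Given $\mathcal I_n$, the walk $S_{n+j}-S_n$ takes mean time $G_\zeta$ to reach $\ln\zeta$. This time is at most $T-n$ plus the time needed after $T$ to gain a further $\ln\zeta-(S_T-S_n)$. By the strong Markov property and (1),
$$G_\zeta\le D_n+C_1\big(1+\mathbb E_{n+1}[(\ln\zeta-S_T+S_n)^+\mid\mathcal I_n]\big).$$
Put $\theta=1/(2C_1)$. Jensen's inequality and a change of measure at $T$ give
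$$
e^{\theta V_n}\le\sqrt e\,\Big(1+\sqrt\zeta\,\mathbb E_{n+1}[e^{-(S_T-S_n)/2}\mid\mathcal I_n]\Big)
=\sqrt e\,\Big(1+\sqrt\zeta\,\mathbb E_\infty[e^{(S_T-S_n)/2}\mid\mathcal I_n]\Big).
$$
The final bound also holds on $\{T>n,\ D_n=\infty\}$, where $V_n=0$. At time $T$ we have $V_T=G_\zeta$, so $e^{\theta V_T}\le\sqrt{e\zeta}$ by (1). Summing over $n$ and using (12) and $1\le\zeta\le g$, we obtain
$$\mathbb E_\infty\sum_{n=0}^Te^{\theta V_n}\le C_3g,\qquad C_3=\sqrt e\,\Big(2+\sqrt{\tfrac{1+\rho}{1-\rho}}\Big).\tag{13}$$

*Step 3: Conclusions.* By definition, $\mathbb E_\infty[D_n;T>n]\le d_P\,\mathbb P_\infty(T>n)$. Jensen's inequality and (13) then yield
$$d_P\ge\frac1g\mathbb E_\infty\sum_{n=0}^{T-1}D_n\ge G_\zeta-\theta^{-1}\ln C_3.\tag{14}$$

For $y>0$ and $z,t\ge0$,
$$y(z-t)^+\le y(2\theta^{-1}\ln y-t)^++2\theta^{-1}e^{\theta z-\theta t/2}.$$
If $z\le2\theta^{-1}\ln y$, the first term suffices. Otherwise $y<e^{\theta z/2}$, and $(z-t)^+\le2\theta^{-1}e^{\theta(z-t)/2}$ shows that the second suffices.

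In (7) we may replace $\Lambda_n$ by $L_n$, because the other factors are $\mathcal I_n$-measurable. Apply the last inequality with $y=L_n$ and $z=V_n$. Wald's identity and (13) give (7) with
$$\omega(t)=\mathbb E_1(2\theta^{-1}\ln L_1-t)^++2\theta^{-1}C_3e^{-\theta t/2}.$$
This tends to zero because $I<\infty$. ∎

## Appendix C: Proof of Lemma 3

Assume $d_L<\infty$. Put $\Delta=d_L-G_\zeta$ and $Y_n=d_L-D_n$. Then
$$0\le Y_n\le(\Delta+t)^++(V_n-t)^+.\tag{15}$$

*Step 1: A weighted identity.* Given $\mathcal I_n$, the future has the same law under all $\mathbb P_\nu$ with $\nu\le n+1$. The density of $\mathbb P_n$ with respect to $\mathbb P_\infty$ on $\mathcal I_n$ is $\Lambda_n$. On $\{T\ge n\}$ we therefore have $D_{n-1}=1+\mathbb E_\infty[\Lambda_nD_n\mid\mathcal I_{n-1}]$, that is,
$$\mathbb E_\infty[\Lambda_nY_n\mid\mathcal I_{n-1}]=Y_{n-1}+1.$$

Let $(W_n)$ be any adapted process with $1\le W_n\le A$, where $A\ge1$. Put $Z_n=W_{n-1}\Lambda_n$. Define $w_n=(Z_n-W_n)^+$ for $n<T$, and $w_T=Z_T$. Since $Y_n$ is bounded and $g<\infty$, all the sums below are integrable, and
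$$
\begin{aligned}
g\le\mathbb E_\infty\sum_{n=1}^TW_{n-1}&=\mathbb E_\infty\sum_{n=1}^T(Z_nY_n-W_{n-1}Y_{n-1})\\
&=\mathbb E_\infty\Big[\sum_{n=1}^{T-1}(Z_n-W_n)Y_n+Z_TY_T-W_0Y_0\Big]\le\mathbb E_\infty\sum_{n=1}^Tw_nY_n.
\end{aligned}
$$
Since $w_n\le A\Lambda_n$, (15) and (7) bound the right side by $(\Delta+t)^+\,\mathbb E_\infty\sum_nw_n+A\omega(t)g$. If $A\omega(t)<1$, it follows that
$$\Delta+t\ge\frac{(1-A\omega(t))\,g}{\mathbb E_\infty\sum_{n=1}^Tw_n}.\tag{16}$$

*Step 2: Proof of (8).* Take $A=1$ and $W_n\equiv1$. Then $\mathbb E_\infty\sum_nw_n\le vg+1$. Now (8) follows from (16), $g\ge\zeta$ and (4).

*Step 3: Proof of (9).* Let $A>1$ and $W_0=1$. Divide $\{1,\ldots,T\}$ into *segments* as follows. If $1<Z_n<A$ and $n<T$, set $W_n=Z_n$. Otherwise end a segment at $n$ and set $W_n=1$. Thus $Z_n$ is the likelihood ratio of the messages in the current segment.

Call the end of a segment *marked* if $Z_n\ge A$ or $n=T$, and let $\chi_n$ indicate a marked end at $n$. Then $w_n\le\chi_nZ_n$, so
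$$\mathbb E_\infty\sum_{n=1}^Tw_n\le Q:=\mathbb E_\infty\sum_{n=1}^T\chi_nZ_n,\qquad0<Q\le Ag.$$

To bound $Q$, we turn a typical segment into a test. Let $J\in[1,g]$ be the mean number of segments under $\mathbb P_\infty$. Using its randomization, the test draws an index $n$ and a fictitious history up to time $n$. Their joint law gives index $n$ the measure $J^{-1}\mathbb P_\infty(\,\cdot\,;\ T>n,\ W_n=1)$, and these measures have total mass one. The test continues the policy from this history, on real observations, until the segment ends. It accepts if the end is marked.

The cost, size and power of this procedure are
$$c=\frac{\bar rg}J\le\frac{\epsilon g}J,\qquad\alpha=\frac1J\mathbb E_\infty\sum_{n=1}^T\chi_n\le\frac{1+Q/A}J,\qquad p=\frac QJ.$$
The last equality is a change of measure on the segment. To obtain a fixed horizon $m$, stay silent after the segment ends, and reject if it has not ended within $m$ slots. This does not increase $c$ or $\alpha$, and the power increases to $Q/J$ as $m\to\infty$.

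By (5) and $x\le\epsilon\zeta\le\epsilon g$,
$$\kappa(x)Q\le\max\{\epsilon g,\ x(1+Q/A)\}\le\epsilon g+xQ/A.$$
Hence $g/Q\ge(\kappa(x)-x/A)/\epsilon$, and (16) gives (9). ∎

## Appendix D: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Use a data trigger and the test with $m=0$ that always accepts. Take $a=1+\ln\zeta$, $b=1$ and $\pi=0$. Fix $q_*\in(0,1-\rho)$. Choose $C_4\ge K(q_*)\ge1$ so large that $q:=\epsilon/C_4\le q_*$ for all admissible $\epsilon$. Lemma 1 gives $g\ge\zeta$ and $\hat r\le\epsilon$.

By (P3) and concavity,
$$q_1\ge1-e^{-\beta(q)}\ge\frac{\beta(q)}{1+\beta(q)},\qquad\beta(q)\ge\frac{\beta(\epsilon)}{C_4}.$$
Lemma 1 and (1) therefore give
$$d_L\le G_\zeta+G(2)+\frac{1+C_4/\beta(\epsilon)}{1-e^{-1}}.$$
At $\epsilon=1$ this bounds $d_C(\zeta)-G_\zeta$ from above, and Lemma 2 gives $d_C(\zeta)\ge G_\zeta-C_2$. Since $\beta$ is bounded, both claims follow. ∎

**Proof of Theorem 2.** Both claimed excess terms tend to infinity, by (P1) and (6). By Theorem 1, we may thus replace $d_C(\zeta)$ by $G_\zeta$. In the constructions below, $\delta\in(0,1)$ is fixed and $b=\ln(1/\delta)$. We take the limit in $(\epsilon,\zeta)$ first and then let $\delta\downarrow0$.

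*Case (i).* The lower bound follows from (8), by taking the limit with $t$ fixed and then letting $t\to\infty$.

For the upper bound, consider the test that uses $\psi^\circ(u)$ for $m=\lceil b/\beta(u)\rceil$ slots and accepts if any transmission occurs. By (P3),
$$p\ge1-\delta,\qquad\alpha\le c=mu\le u+\frac{bu}{\beta(u)}.$$
Since $\bar L=\infty$, the last expression tends to zero with $u$. Fix $u$ so that $c+\alpha h_b\le\delta$.

Use a data trigger with $q=\epsilon/(1+2\delta)$, and take $a=\ln\zeta$ and $\pi=(1-q)/\zeta$. Lemma 1 gives $g\ge\zeta$. Since $K(0+)\le1+\delta$, it also gives $\hat r\le\epsilon$ for small $\epsilon$, uniformly in $\zeta$.

By (P1)–(P3), $q_1\sim\beta(q)\to0$ and $\beta(q)\ge\beta(\epsilon)/(1+2\delta)$. Hence
$$d_L\le G_\zeta+G(b)+m+\frac{1+2\delta}{(1-\delta)^2}\cdot\frac{1+o(1)}{\beta(\epsilon)+1/\zeta}.$$
The terms $G(b)$ and $m$ depend only on $\delta$, so (i) follows. If $\zeta\beta(\epsilon)\to\infty$, the same bound holds with $\pi=0$, and the algorithm is nonrandomized.

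*Case (ii).* By passing to subsequences, assume $\epsilon\zeta\to x\in[0,\infty]$.

Suppose $x=0$. By (6), $\kappa(\epsilon\zeta)/\epsilon\sim\zeta$. The lower bound follows from (8) and $\beta(\epsilon)\le\bar L\epsilon$. For the upper bound, stay silent and stop with probability $1/\zeta$ in each slot, which gives $g=d_L=\zeta$. This is the algorithm with a coin trigger, $q=1/\zeta$, the test that always accepts, and $m=a=\pi=0$.

Suppose $x>0$, so that $\kappa(\epsilon\zeta)\to\kappa(x)\in(0,\infty)$. Apply (9) with a fixed $x'\in(0,x)$, then let $t\to\infty$ and $A\to\infty$ in this order. This gives $\liminf\epsilon(d_L^*-G_\zeta)\ge\kappa(x')$. Letting $x'\uparrow x$ proves the lower bound. For the upper bound we use a coin trigger and $\pi=0$.

If $x<\infty$, choose a test with $z:=\max\{c,x\alpha\}\le(1+\delta)\kappa(x)p$. Take $a=0$ and $q=\epsilon/((1+\delta)z)$. Then $K(0+)=c\le z$, so eventually $\hat r\le\epsilon$. Also $g\ge1/(q\alpha)\ge(1+\delta)x/\epsilon$, which is eventually at least $\zeta$. Lemma 1 gives
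$$\limsup\epsilon\,d_L\le\frac{(1+\delta)^2}{1-\delta}\,\kappa(x).$$

If $x=\infty$, choose a test with $z:=\max\{c,\alpha h_b/\delta\}\le(1+\delta)\kappa(\infty)p$. Take $a=\ln\zeta$ and $q=\epsilon/((1+2\delta)z)$. Then $g\ge\zeta$ and $K(0+)\le(1+\delta)z$, so eventually $\hat r\le\epsilon$. Lemma 1 gives
$$\limsup\epsilon\,(d_L-G_\zeta)\le\frac{(1+\delta)(1+2\delta)}{1-\delta}\,\kappa(\infty).$$
Letting $\delta\downarrow0$ completes the proof. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** The upper bounds follow from $d_P\le d_L$, Theorem 2, (6) and $\beta(\epsilon)\le\bar L\epsilon$.

For the lower bounds, take a policy with $g\ge\zeta$, $\bar r\le\epsilon$ and $d_P<\infty$. Write
$$\tilde{\mathbb E}[\xi_n]=\frac1g\mathbb E_\infty\sum_{n=0}^{T-1}\xi_n.$$
This is the expectation under a probability measure $\tilde{\mathbb P}$ on pairs consisting of an index $n$ and an outcome. Fix an integer $m\ge1$, a number $t\ge0$, and $\delta>0$ with $\beta(\delta)\le1/2$. Then $\delta\le1/2$.

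*Step 1: Splitting the delay.* Let $Z_{n,k}=\prod_{i=n+1}^k\Lambda_i$. For $n<T$, put
$$\sigma_n=\min\big\{T,\ n+m,\ \inf\{k>n:Z_{n,k}>2\}\big\}.$$
On $\{T>n\}$,
$$D_n=\mathbb E_{n+1}[\sigma_n-n+D_{\sigma_n}\mid\mathcal I_n],\qquad D_{\sigma_n}\ge G_\zeta-t-(V_{\sigma_n}-t)^+.$$
On $\{\sigma_n=k\}$ we have $k\le T$ and $Z_{n,k}\le2\Lambda_k$. Each $k$ arises from at most $m$ values of $n$. A change of measure and (7) therefore give
$$\sum_{n\ge0}\mathbb E_{n+1}[(V_{\sigma_n}-t)^+;\ T>n]\le2m\,\omega(t)g.$$
With the first inequality in (14), this yields
$$d_P\ge G_\zeta-t-2m\omega(t)+\sum_{j=0}^{m-1}\tilde{\mathbb E}[Z_{n,n+j};\ \sigma_n>n+j].\tag{17}$$

*Step 2: The waiting time.* Let $F_n$ be the event that $T>n+m$, that slots $n+1,\ldots,n+m$ are silent, and that $\sum_{k=n+1}^{n+m}u_k\le\delta$. Each slot lies in at most $m$ such windows. The union bound and Markov's inequality give
$$\tilde{\mathbb P}(F_n^c)\le\varphi:=\frac m\zeta+m\epsilon+\frac{m\epsilon}\delta.$$

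On $F_n$, (P2) gives $1-\beta(u_k)\le\Lambda_k\le1/(1-u_k)$ throughout the window. Hence $Z_{n,n+j}\le1/(1-\delta)\le2$ for $j\le m$, and so $\sigma_n=n+m$. Since $\ln(1-y)\ge-y/(1-y)$, on $F_n$ we also have
$$Z_{n,n+j}\ge\exp\Big(-\frac{\Sigma_{n,j}}{1-\beta(\delta)}\Big),\qquad\Sigma_{n,j}:=\sum_{k=n+1}^{n+j}\beta(u_k).$$
By (4), $\tilde{\mathbb E}\Sigma_{n,j}\le j\beta(\epsilon)$. The exponential is at most one, so restricting it to $F_n$ lowers its mean by at most $\varphi$. Jensen's inequality and (17) give
$$d_P-G_\zeta\ge\sum_{j=0}^{m-1}\exp\Big(-\frac{j\beta(\epsilon)}{1-\beta(\delta)}\Big)-m\big(\varphi+2\omega(t)\big)-t.\tag{18}$$

*Step 3: Choice of window.* Put $s=\beta(\epsilon)+1/\zeta$ and $m=\lfloor\delta/(8s)\rfloor$. Then $\varphi\le2ms/\delta\le1/4$, and each exponential in (18) is at least $1-2ms\ge7/8$. Choose $t$ with $\omega(t)\le1/16$. Then $d_P-G_\zeta\ge m/2-t$, which proves the first claim.

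Now suppose $\bar L=\infty$ and $\zeta\beta(\epsilon)\to\infty$. Take $m=\lceil y/\beta(\epsilon)\rceil$ with $y>0$ fixed. Then $\varphi\to0$, and (18) gives
$$\liminf\beta(\epsilon)(d_P^*-G_\zeta)\ge(1-\beta(\delta))(1-e^{-y})-2y\,\omega(t).$$
Let $t\to\infty$, and then $y\to\infty$ and $\delta\downarrow0$. In both claims, Theorem 1 lets us replace $G_\zeta$ by $d_C(\zeta)$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1, Lemma 2 and $G_\zeta\sim\ln\zeta/I$. Conversely, suppose $\beta(\epsilon_\zeta)\ln\zeta$ is bounded along a subsequence. Then $\epsilon_\zeta\to0$ along it. By Theorem 3, both optimal delays exceed $d_C(\zeta)$ by at least a positive multiple of $\ln\zeta$. ∎

## Appendix F: Proof of Proposition 1

Call slot $k\le T$ *low* if $s_{k-1}<a_1$, and let $\phi g$ be the pre-change mean number of low slots. Then $\phi\epsilon_1+1-\phi=\bar r\le\epsilon$.

Let $u$ be the pre-change probability that a low slot transmits an observation with $L_k\ge e^{a_1}$. Such a transmission sets $s_k=a_1$, so it is followed by a full-transmission slot. Hence $2\phi u\le\epsilon$.

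In a low slot, these transmissions contribute at most $\beta(u)$ to the conditional mean of $(\Lambda_k-1)^+$. The other transmissions contribute at most $(e^{a_1}-1)\epsilon_1$, and silence contributes at most $\epsilon_1$. In a full-transmission slot the conditional mean is at most one. By concavity,
$$v\le\phi\beta(u)+e^{a_1}(\phi\epsilon_1+1-\phi)\le\beta(\epsilon/2)+e^{a_1}\epsilon.$$
Since $\bar L=\infty$, the right side is $(1+o(1))\beta(\epsilon/2)$. The claim follows from the first inequality in (8) and Theorem 1. ∎

## Appendix G: Proof of Theorem 4

We check (P1)–(P3), where silence now means that no sensor transmits.

The function $\beta$ in (10) is a supremal convolution of concave nondecreasing functions, so it is concave and nondecreasing. It satisfies $u\le\beta(u)\le M$. For $0<u\le1$,
$$\max_i\beta_i(u)\le\beta(u)\le\min\Big\{\bar Lu,\ \sum_i\beta_i(u)\Big\}.$$
This gives (P1). The union bound gives (P2). Independence across sensors and $\prod_i(1-\beta_i(u^{(i)}))\le\exp(-\sum_i\beta_i(u^{(i)}))$ give (P3).

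The joint densities satisfy Assumption 1. Section IV-A and Appendices A–E use censoring strategies only through (P1)–(P3) and the availability of silence and full transmission. A full-transmission slot now costs $M$. Accordingly, the term $\eta\mathbf 1_B$ in $K$ becomes $M\eta\mathbf 1_B$, and $h_b$ becomes $M\mathbb E_\infty\eta_b$ throughout. With these changes and the budget $M\epsilon$, every step applies as written.

For identical sensors, concavity shows that the equal allocation is optimal in (10). ∎
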